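\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LK}{\textit{LK}}
\newcommand{\MLK}{\textit{MLK}}
\newcommand{\MLKm}{\ensuremath{\textit{MLK}^{-}}}
\newcommand{\MLKs}{\ensuremath{\textit{MLK}^{*}}}
\newcommand{\OTAB}{\textit{OTAB}}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\vM}{\vdash_M}
\newcommand{\At}{\mathrm{At}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\only}{\mathrm{only}}
\newcommand{\cin}{c_{\mathrm{in}}}

\begin{document}

\title{Cut vs.\ No Cut in the Sequent Calculus for Minimal Entailment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Olivetti's propositional sequent calculus \MLK{} for minimal entailment p-simulates his tableau system \OTAB{} (Beyersdorff and Chew 2014). The simulation uses the rule M-cut, without which \MLK{} is incomplete. We ask how hard it is to tell whether M-cut can be avoided for a given sequent, and what avoiding it costs. Our main result is that derivability without M-cut is \EXP-complete, although minimal entailment itself is $\Pi_2^p$-complete. We also give sequents of size $O(m^3)$ that have polynomial-size tableaux and linear-size \MLK-proofs with one atomic M-cut. They have proofs without M-cut as well, but these need $2^m$ lines, and $2^{2^m}$ lines if they are tree-like. Both results treat sequents as pairs of sets. They remain true when right weakening and all expansion rules of the tableau are added to the calculus.
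\end{abstract}

\section{Introduction}

A formula is minimally entailed by a theory if it holds in every inclusion-minimal model of the theory. This relation underlies circumscription \cite{McC80} and reasoning under the closed world assumption. In the propositional case it is $\Pi_2^p$-complete \cite{EG93}.

Several calculi for minimal entailment are known \cite{Oli92,Nie96,BO02}, and Beyersdorff and Chew have compared their proof lengths \cite{BC14a,BC14b}. The strongest system in that comparison is Olivetti's sequent calculus \MLK. In particular, \MLK{} p-simulates Olivetti's tableau system \OTAB{} \cite{BC14a}. One feature of this simulation has no classical counterpart. A classical tableau is essentially a cut-free sequent proof, but the translation of \OTAB{} relies on M-cut, the cut rule for minimal entailment. Some use of it is unavoidable, since \MLK{} is incomplete without this rule \cite{Oli92,BC14a}.

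Incompleteness does not tell us which sequents need M-cut, or what happens to the proofs of those that do not. Moreover, the counterexample $\vM\neg a,\neg b$ in \cite{BC14a} disappears once right weakening is allowed. We therefore ask: \emph{given a tableau or an \MLK-proof, how hard is it to decide whether its conclusion has a proof without M-cut, and how long can that proof be forced to be?} We are not aware of earlier work on this question. To keep the answer independent of small omissions in the rules, we consider two systems and everything between them. The system \MLKm{} is \MLK{} without M-cut. The system \MLKs{} adds to \MLKm{} right weakening and every expansion rule of \OTAB.

Our main result is that derivability in each of these cut-free systems is \EXP-complete (Theorem~\ref{thm:exp}). So no polynomial-time algorithm decides whether M-cut can be eliminated. Unless $\EXP=\Pi_2^p$, this problem is strictly harder than minimal entailment itself. It stays hard when the input includes a proof with a single M-cut on an atom.

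The source of the complexity is cautious monotonicity, the rule that replaces left weakening in non-monotonic reasoning \cite{KLM90}. Read upwards, it erases a hypothesis, provided that the hypothesis can be derived from the remaining ones. The left rule for disjunction can write a hypothesis, and it can do so repeatedly because sequents are pairs of sets. The antecedent thus becomes a rewritable memory, on which we run an alternating program. The obstacle is that the proof justifying one erasure may erase further hypotheses, so erasures can justify each other in a circle. We control this by assigning to each antecedent a \emph{core}, and proving that no derivable erasure changes it.

The construction also gives lower bounds (Theorem~\ref{thm:sep}). There are sequents with short tableaux whose cut-free proofs exist, but have exponential height and, as trees, doubly exponential size. Hence the simulation of \cite{BC14a} cannot be made cut-free even for those sequents that have cut-free proofs. For comparison, eliminating cuts from tree-like proofs in classical propositional logic costs one exponential \cite{Sta78} and never more.

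Two ingredients of the proof have well-known precedents. Machines with universal branching were encoded in proof search for linear logic in \cite{LMSS92}, where the logic itself is hard. The analysis of cut-free derivability by partial valuations goes back to Sch\"utte \cite{Sch60}. Related work with different aims includes tableaux for conditional logics with cautious monotonicity \cite{SPH10} and the restriction of non-eliminable cuts to analytic ones \cite{CLR23}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:calculi} presents the calculi and proves upper bounds. Section~\ref{sec:sim} contains the simulation of alternating programs and the main theorem. Section~\ref{sec:sep} derives the separation, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Formulae are built from atoms with $\bot,\top,\neg,\wedge,\vee,\rightarrow$. An occurrence of an atom is \emph{positive} if it lies under an even number of negations and left-hand sides of implications. For a set $P$ of atoms, $\neg P$ is the set of their negations. An empty disjunction is $\bot$.

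\paragraph{Minimal Entailment.}
We identify an assignment with the set of atoms it makes true. We write $\Gamma\vDash A$ for classical entailment, and $\Gamma\vDash_M A$ if $A$ holds in all $\subseteq$-minimal models of $\Gamma$. For finite sets $\Gamma,\Delta$ of formulae, the sequent $\Gamma\vM\Delta$ is \emph{true} if $\Gamma\vDash_M\bigvee\Delta$.

\begin{lemma}\label{lem:atoms}
If $\Gamma$ is finite and $\Gamma\vDash_M A$, then $\Gamma$ and $\Gamma\cup\{A\}$ classically entail the same atoms.
\end{lemma}
\begin{proof}
Let $\Gamma\cup\{A\}\vDash p$. Every model of $\Gamma$ includes a minimal one. The latter satisfies $A$ and hence contains $p$.
\end{proof}

\paragraph{Proof Complexity.}
The \emph{size} of a sequent or proof is its number of symbols, with each atom counted as one symbol. A system \emph{simulates} another if proofs in the latter can be replaced by at most polynomially larger proofs in the former. It \emph{p-simulates} the other if the replacement takes polynomial time \cite{CR79}. A proof is \emph{tree-like} if each line is used at most once as a premise. We write $\Gamma\vdash\Delta$ for sequents of Gentzen's classical calculus \LK. This calculus is sound, and every valid sequent of size $N$ has a tree-like \LK-proof of size $2^{O(N)}$.

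\paragraph{Alternation.}
An \emph{alternating program} $\Pi$ has Boolean registers $r_0,\dots,r_m$, all initially $0$, and finitely many locations, one of which is the start. Each location carries one of the following instructions.
\begin{itemize}
\item $\mathsf{flip}(j,\lambda)$: negate $r_j$ and jump to $\lambda$.
\item $\mathsf{test}(j,\lambda_0,\lambda_1)$: jump to $\lambda_a$, where $a$ is the value of $r_j$.
\item $\mathsf{or}(\lambda_0,\lambda_1)$ and $\mathsf{and}(\lambda_0,\lambda_1)$: branch existentially and universally, respectively.
\item $\mathsf{halt}$: stop.
\end{itemize}
An \emph{accepting tree} is a finite computation tree from the initial state with $r_0=1$ at all leaves. It follows one alternative at each $\mathsf{or}$. It has two children at each $\mathsf{and}$, even if $\lambda_0=\lambda_1$. The program \emph{accepts} if it has an accepting tree.

We assume that there are at least two locations and that the graph of jumps has no cycle of length one or two. This can be arranged by routing every jump through two new locations with instructions of the form $\mathsf{or}(\lambda,\lambda)$.

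\begin{lemma}\label{lem:alt}
Acceptance of alternating programs is \EXP-hard under polynomial-time many-one reductions.
\end{lemma}
\begin{proof}
Every language in \EXP{} is accepted by an alternating Turing machine in polynomial space \cite{CKS81}. We may take its alphabet and its branching to be binary. Store the tape in $r_1,\dots,r_m$, and store the state and head position in the location. A sequence of flips writes the input, and each machine step takes a constant number of instructions. Accepting states flip $r_0$, and rejecting states halt.
\end{proof}

\section{Olivetti's calculi and their cut-free fragments}\label{sec:calculi}

The calculus \MLK{} consists of \LK{} for classical sequents and the rules in Figure~\ref{fig:mlk}. We follow the presentation in \cite{BC14a}.\footnote{There the rule $(\bullet{\vM})$ is displayed with a set of formulae in place of $A$, but is applied only to single formulae. This restriction is needed for soundness: otherwise $\vM p,\top$ and $\vM\neg p$ would yield $p,\top\vM\neg p$.} Commas denote set union, so the principal formula of a rule may also belong to the context and thereby remain in the premises. The rule $(\bullet{\vM})$ is cautious monotonicity.

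\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\[
\frac{}{\Gamma\vM\neg p}\;({\vM})\quad\text{if the atom $p$ has no positive occurrence in $\Gamma$}
\qquad
\frac{\Gamma\vdash\Delta}{\Gamma\vM\Delta}\;({\vdash}{\vM})
\]
\[
\frac{\Gamma\vM\Sigma,A\qquad A,\Gamma\vM\Lambda}{\Gamma\vM\Sigma,\Lambda}\;(\text{M-cut})
\qquad
\frac{\Gamma\vM A\qquad\Gamma\vM\Delta}{\Gamma,A\vM\Delta}\;(\bullet{\vM})
\]
\[
\frac{\Gamma\vM\Sigma,A\qquad\Gamma\vM\Sigma,B}{\Gamma\vM\Sigma,A\wedge B}\;({\vM}\wedge)
\qquad
\frac{A,\Gamma\vM\Sigma\qquad B,\Gamma\vM\Sigma}{A\vee B,\Gamma\vM\Sigma}\;(\vee{\vM})
\]
\[
\frac{\Gamma\vM\Sigma,A_i}{\Gamma\vM\Sigma,A_1\vee A_2}\;({\vM}\vee)
\qquad
\frac{A,\Gamma\vM\Sigma}{\Gamma\vM\Sigma,\neg A}\;({\vM}\neg)
\qquad
\frac{A,\Gamma\vM\Sigma,B}{\Gamma\vM\Sigma,A\rightarrow B}\;({\vM}{\rightarrow})
\]
\end{minipage}}
\caption{The rules of \MLK{} for minimal entailment sequents.}\label{fig:mlk}
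\end{figure}

To describe \OTAB, call $A\wedge B$, $\neg(A\vee B)$ and $\neg(A\rightarrow B)$ \emph{conjunctive}, with components $(A,B)$, $(\neg A,\neg B)$ and $(A,\neg B)$, respectively. Call $A\vee B$, $\neg(A\wedge B)$ and $A\rightarrow B$ \emph{disjunctive}, with components $(A,B)$, $(\neg A,\neg B)$ and $(\neg A,B)$. Formulae in a tableau carry a sign $T$ or $F$, which their components inherit. The $\alpha$-formulae are the conjunctive formulae signed $T$, the disjunctive formulae signed $F$, and the formulae $\neg\neg A$ with either sign and both components $A$. The $\beta$-formulae are the disjunctive formulae signed $T$ and the conjunctive formulae signed $F$.

A tableau for $\Gamma\vM\Delta$ starts with one branch holding $T\gamma$ for $\gamma\in\Gamma$ and $F\delta$ for $\delta\in\Delta$. Expanding an $\alpha$-formula adds both components to the branch. Expanding a $\beta$-formula splits the branch between its components. A branch $\mathcal B$ is \emph{completed} if all formulae on it other than literals have been expanded on it. It is \emph{$T$-closed} if it contains some pair $TA,T\neg A$. It is \emph{closed} if it is $T$-closed or contains a pair $FA,F\neg A$ or $TA,FA$. Let $\At(\mathcal B)$ be the set of atoms $p$ with $Tp$ on $\mathcal B$. The branch $\mathcal B$ is \emph{ignorable} if one of the following holds.
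\begin{enumerate}
\item It is completed and contains $F\neg p$ for some atom $p\notin\At(\mathcal B)$.
\item Some completed branch $\mathcal B'$ that is not $T$-closed has $\At(\mathcal B')\subsetneq\At(\mathcal B)$.
\end{enumerate}
An \OTAB-proof is a tableau whose branches are all closed or ignorable.

\begin{theorem}[Olivetti \cite{Oli92}]
Each of \MLK{} and \OTAB{} proves exactly the true sequents.
\end{theorem}

We now define the systems without M-cut. A sequent $\Gamma\vM\Delta$ is identified here with its set $X$ of signed formulae.

\begin{definition}
\MLKm{} is \MLK{} without M-cut. The system \MLKs{} extends \MLKm{} by the rules
\[
\frac{\Gamma\vM\Delta}{\Gamma\vM\Delta,\Sigma}\;(\mathrm W)\qquad
\frac{X,\alpha_1,\alpha_2}{X,\alpha}\;(\alpha)\qquad
\frac{X,\beta_1\qquad X,\beta_2}{X,\beta}\;(\beta),
\]
where subscripts denote components. A \emph{cut-free calculus} is a system obtained from \MLKm{} by adding any of these rules, for any selection of signs and connectives.
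\end{definition}

All these systems are sound. The only new case that needs comment is $(\beta)$ with sign $T$. There, a minimal model of the antecedent of the conclusion satisfies one component, and it is then a minimal model of the antecedent of the corresponding premise.

Classical cuts remain allowed inside \LK-subproofs, and our lower bounds ignore these subproofs entirely. Accordingly, a \emph{leaf} of a proof is a line obtained by $({\vM})$ or $({\vdash}{\vM})$. The \emph{height} is the largest number of inferences on a path from a leaf to the last line.

\begin{lemma}\label{lem:upper}
In every cut-free calculus, derivability is in \EXP. Every derivable sequent of size $N$ has a proof of size $2^{O(N)}$ and a tree-like proof of size $2^{2^{O(N)}}$.
\end{lemma}
\begin{proof}
The $\vM$-sequents in a proof contain only subformulae of the last line and their negations. There are $2^{O(N)}$ such sequents. Mark the axioms and the classically valid ones, and close the marked set under the rules. This takes time $2^{O(N)}$ and yields a proof of size $2^{O(N)}$ of each marked sequent. Unfolding the proof gives the bound for trees.
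\end{proof}

For comparison we record a routine fact, which is not used in later proofs. A very small amount of cut restores completeness, with singly exponential trees.

\begin{lemma}\label{lem:literal}
Every true sequent $\Gamma\vM\Delta$ of size $N$ has a tree-like \MLK-proof of size $2^{O(N)}$ in which all M-cuts are on negated atoms.
\end{lemma}
\begin{proof}
Let $V$ be the set of atoms of the sequent. For disjoint $P,Q\subseteq V$ let $s(P,Q)$ be the sequent $\neg Q,\Gamma\vM\Delta,\neg P$. An M-cut on $\neg a$ derives $s(P,Q)$ from $s(P\cup\{a\},Q)$ and $s(P,Q\cup\{a\})$. So it suffices to treat the case $P\cup Q=V$.

If the assignment $P$ falsifies $\Gamma$ or satisfies $\bigvee\Delta$, then $s(P,Q)$ is classically valid. Otherwise $\Gamma$ has a model $R\subsetneq P$. Fix $a\in P\setminus R$. For each $A\in\Gamma\cup\{\neg a\}$ the sequent $R,\neg(V\setminus R)\vdash A$ is valid. Cutting the formulae in $\neg(P\setminus R)$ against axioms gives $R,\neg Q\vM A$. With $(\bullet{\vM})$ we add the members of $\Gamma$, one at a time, to all these antecedents. Each addition roughly doubles the tree, and we obtain $R,\neg Q,\Gamma\vM\neg a$. An M-cut on $\neg a$ with a classically valid sequent changes the succedent to $\Delta,\neg P$. Finally, $({\vM}\neg)$ removes $R$.
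\end{proof}

\section{Simulating alternating programs by cut-free proofs}\label{sec:sim}

Fix an alternating program $\Pi$. We construct a sequent $\sigma_\Pi$ that is derivable in \MLKm{} if $\Pi$ accepts, and is not derivable even in \MLKs{} otherwise. The first step is to slow $\Pi$ down, so that each move changes one cell and the resulting configuration shows which cell that was.

\begin{definition}\label{def:cells}
The \emph{cells} are the following disjoint sets, whose elements are called \emph{tokens}:
\begin{itemize}
\item a cell $\{[j,0],[j,1]\}$ for each register $r_j$;
\item the \emph{choice cell} $\{d_*,d_0,d_1\}$;
\item the \emph{control cell}, consisting of all locations $\ell$, tokens $\ell^0,\ell^1$ for each $\mathsf{flip}$ location, and tokens $\ell^*,\ell^0,\ell^1$ for each $\mathsf{and}$ location.
\end{itemize}
A \emph{configuration} is a set with exactly one token from each cell. We write $c[u]$ for the configuration obtained from $c$ by putting $u$ into its cell. Figure~\ref{fig:trans} lists the \emph{transitions} $t\xrightarrow{e}u$. Such a transition gives a \emph{move} $c\to c[u]$ whenever $c$ contains $t$ and the guard $e$, if there is one.
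\end{definition}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|}
\hline
Instruction at $\ell$ & Transitions, for all $a,a'\in\{0,1\}$\\
\hline
$\mathsf{test}(j,\lambda_0,\lambda_1)$ & $\ell\xrightarrow{[j,a]}\lambda_a$\\
$\mathsf{or}(\lambda_0,\lambda_1)$ & $\ell\longrightarrow\lambda_a$\\
$\mathsf{flip}(j,\lambda)$ & $\ell\xrightarrow{[j,a]}\ell^a$,\quad $[j,a]\xrightarrow{\ell^a}[j,1-a]$,\quad $\ell^a\xrightarrow{[j,1-a]}\lambda$\\
$\mathsf{and}(\lambda_0,\lambda_1)$ & $\ell\xrightarrow{d_*}\ell^*$,\quad $d_*\xrightarrow{\ell^*}d_a$,\quad $\ell^*\xrightarrow{d_a}\ell^a$,\quad $d_{a'}\xrightarrow{\ell^a}d_*$,\quad $\ell^a\xrightarrow{d_*}\lambda_a$\\
\hline
\end{tabular}
\caption{The transitions of an alternating program.}\label{fig:trans}
\end{figure}

The initial configuration $\cin$ consists of the start location, $d_*$, and all $[j,0]$. We put $f=[0,0]$, so a configuration is accepting if it does not contain $f$. A configuration $c$ is \emph{universal} if it contains $d_*$ and some $\ell^*$. Its only moves then lead to $c[d_0]$ and $c[d_1]$.

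Consider finite trees of moves with root $c$ and accepting leaves, in which universal inner nodes have both successors as children and other inner nodes have one child. Let $\cost(c)$ be the least number of leaves of such a tree, or $\infty$ if there is none. Then
\begin{equation}\label{eq:cost}
\begin{aligned}
\cost(c)&=1 &&\text{if } f\notin c,\\
\cost(c)&\le\cost(c') &&\text{if $c\to c'$ and $c$ is not universal},\\
\cost(c)&\le\cost(c[d_0])+\cost(c[d_1]) &&\text{if $c$ is universal.}
\end{aligned}
\end{equation}
From a configuration containing $\ell$ and $d_*$, the transitions for $\ell$ can only be taken in the order listed. They carry out the instruction and restore $d_*$. Hence $\cost(\cin)$ is the least number of leaves of an accepting tree of $\Pi$.

Let $J(c)=\{t\mid c[t]\to c\}$ be the set of tokens that a move into $c$ can remove.

\begin{lemma}\label{lem:moves}
For all configurations $c,c'$:
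\begin{enumerate}
\item $J(c)$ is contained in a single cell;
\item $c\to c'$ and $c'\to c$ do not both hold;
\item $d_0\in J(c)$ if and only if $d_1\in J(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item we inspect the control token of $c$. If it is a location, every move into $c$ changes the control cell. If it is $\ell^a$ for a flip of $r_j$, the move changes the control cell when $[j,a]\in c$, and the cell of $r_j$ otherwise. If it is $\ell^*$, the move changes the control cell when $d_*\in c$, and the choice cell otherwise. If it is $\ell^a$ for an $\mathsf{and}$, the move changes the choice cell when $d_*\in c$, and the control cell otherwise.

Two opposite moves would change the same cell. For the control cell this requires a cycle of length at most two in the graph of jumps. For any other cell the control token stays fixed, and it allows changes in only one direction. The third item holds because the transitions leaving $d_0$ and $d_1$ have the same guards and the same target.
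\end{proof}

An antecedent may hold several tokens of one cell. The next definition describes what such a set stands for.

\begin{definition}\label{def:core}
A \emph{box} is a set of tokens that meets every cell. A box $S$ is \emph{reducible to} a configuration $c$ if $c\subseteq S$ and $S\setminus c\subseteq J(c)$. In this case $\core(S)=c$. If $S$ is not reducible to any configuration, then $\core(S)=S$.
\end{definition}

By Lemma~\ref{lem:moves}(1),
\begin{equation}\label{eq:red}
\text{if $S$ is reducible to $c$, then $c'\to c$ for every other configuration $c'\subseteq S$.}
\end{equation}
Together with Lemma~\ref{lem:moves}(2), this shows that the core is well defined.

We can now write down the sequent. It uses atoms $z$ and $g$, an atom $k_i$ for each cell $i$, and an atom $q_t$ for each token $t$.

\begin{definition}\label{def:sequent}
Let $U$ be the conjunction of all $\neg q_u\vee\neg q_v$ for distinct tokens $u,v$ of a common cell. Let $\only(u)$ be the conjunction of all $\neg q_v$ for tokens $v\ne u$ in the cell of $u$. Let $K=\bigwedge_i k_i$. For a token $t$ in cell $i$ put
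\[
C_t=U\wedge\bigvee_{t\xrightarrow{e}u}\bigl(\only(u)\wedge\only(e)\bigr),
\qquad
Y_t=(k_i\wedge C_t)\vee(k_i\wedge q_t),
\]
where $\only(e)$ is omitted for a transition without guard. Put
\begin{gather*}
I=\Bigl(K\wedge\bigwedge_{u\notin\cin}\neg q_u\Bigr)\vee\Bigl(K\wedge\bigwedge_{u\in\cin}q_u\Bigr),\qquad
D=Y_{d_0}\vee Y_{d_1},\\
Z=(z\wedge\neg g)\vee(z\wedge g),\qquad G=\neg g\vee\neg q_f .
\end{gather*}
The \emph{offers} are the formulae in $\Phi=\{Y_t\vee z\mid t\ne d_0,d_1\}\cup\{D\vee z\}$. The sequent $\sigma_\Pi$ is
\[
Z,\,I,\,\Phi\;\vM\;G .
\]
\end{definition}

The sequent is computable from $\Pi$ in polynomial time. The formula $Y_t$ in an antecedent represents the token $t$, by making $q_t$ occur positively. Offers write tokens. Erasing $Y_t$ requires $k_i$, supplied by another token of the cell, and $C_t$, which says that a move has just removed $t$.

To make the last point precise, put $w(S)=\{z,g\}\cup\{k_i\mid i\text{ a cell}\}\cup\{q_t\mid t\in S\}$ for a set $S$ of tokens. By construction, for every box $S$,
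\begin{equation}\label{eq:C}
w(S)\vDash C_t\quad\Longleftrightarrow\quad S\text{ is a configuration and }t\in J(S).
\end{equation}
We call a formula \emph{negative} if it is built from $\bot$ and literals $\neg q_u$ by $\wedge$ and $\vee$. Each $C_t$ is negative.

\begin{lemma}\label{lem:yes}
If $\Pi$ accepts, then $\sigma_\Pi$ is derivable in \MLKm.
\end{lemma}
\begin{proof}
For a configuration $c$ let $\Theta_c=\{Z\}\cup\{Y_u\mid u\in c\}$ and $\Gamma_c=\Theta_c\cup\Phi$. We start with three observations about \MLKm.

(i) \emph{If $g$ does not occur in $\Gamma$, then $\Gamma,Z,z\vM G$ is derivable.} The axiom $\Gamma,z\vM\neg g$ gives $\Gamma,z\vM G$. Since $\Gamma,z\vdash Z$ is valid, $(\bullet{\vM})$ adds $Z$.

Now suppose that we want to derive $G$ from an antecedent that includes $\{Z\}\cup\Phi$ and mentions $g$ only in $Z$. For any offer $A\vee z$ we may first \emph{write} $A$ into the antecedent. Indeed, we apply $(\vee{\vM})$ to the offer, keep the offer in the context, and obtain the premise with $z$ from (i).

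(ii) \emph{If $\Theta_c\vM\Delta$ is derivable, so is $\Gamma_c\vM\Delta$.} Each offer follows classically from $Z$ and can be added by $(\bullet{\vM})$.

(iii) \emph{The sequents $\Gamma_c\vM Y_t$ for $t\in J(c)$, and $\Gamma_{\cin}\vM I$, are derivable.} For $u\notin c$ the sequent $\Theta_c\vM\neg q_u$ is an axiom. So $({\vM}\wedge)$ and $({\vM}\vee)$ derive from $\Theta_c$ every negative formula that is true in $w(c)$. Each $k_i$ follows classically from $\Theta_c$. Using (\ref{eq:C}) we thus derive the left disjunct of $Y_t$, and for $c=\cin$ the left disjunct of $I$. Now apply $({\vM}\vee)$ and (ii).

\textbf{Induction Hypothesis} (on the height of a tree of moves witnessing $\cost(c)<\infty$): The sequent $\Gamma_c\vM G$ is derivable.

\textbf{Base Case} ($f\notin c$): Use the axiom $\Theta_c\vM\neg q_f$, then $({\vM}\vee)$ and (ii).

\textbf{Inductive Step:} Let $c[u]$ be a child of $c$ in the tree, and let $t$ be the token removed by this move. By (iii) and the induction hypothesis we can infer
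\[
\frac{\Gamma_{c[u]}\vM Y_t\qquad\Gamma_{c[u]}\vM G}{\Gamma_{c[u]},Y_t\vM G}\;(\bullet{\vM}).
\]
The conclusion is the sequent $\Gamma_c,Y_u\vM G$. If $c$ is not universal, then $u\ne d_0,d_1$, and we are done because $Y_u$ can be written. If $c$ is universal, we have this sequent for both $u=d_0$ and $u=d_1$. Then $(\vee{\vM})$ gives $\Gamma_c,D\vM G$, and $D$ can be written.

This yields $\Gamma_{\cin}\vM G$. By (iii) and $(\bullet{\vM})$ we get $\Gamma_{\cin},I\vM G$. This sequent arises from $\sigma_\Pi$ by writing $Y_u$ for all $u\in\cin$.
\end{proof}

For the converse we must analyse arbitrary proofs, which may also take the formulae $Y_t$ apart. A \emph{term} is a formula built by $\wedge$ from atoms of $\sigma_\Pi$; single atoms are terms. By a \emph{term of} $\Gamma$ we mean a member of $\Gamma$ that is a term. The parameter $b$ below says that $D$ is to be read as $Y_{d_b}$.

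\begin{definition}\label{def:regular}
Let $b\in\{0,1\}$, and let $\Gamma$ consist of terms, offers, and formulae among $Z$, $I$, $D$ and the $Y_t$. The \emph{support} $S_b(\Gamma)$ contains every token $t$ such that $q_t$ occurs positively in $\Gamma\setminus(\Phi\cup\{D\})$. If $D\in\Gamma$, it also contains $d_b$. We call $\Gamma$ \emph{$b$-regular} if
\begin{enumerate}
\item[(R1)] $\Gamma\vDash z$, and $\Gamma\vDash k_i$ for every cell $i$;
\item[(R2)] whenever $k_i$ occurs in a term of $\Gamma$, we have $\Gamma\vDash q_t$ for some token $t$ in cell $i$;
\item[(R3)] $d_{1-b}\notin S_b(\Gamma)$.
\end{enumerate}
\end{definition}

Apart from $(\bullet{\vM})$, an inference with principal formula in such an antecedent either applies $(\alpha)$ to a term or \emph{splits} a disjunction by $(\vee{\vM})$, which here coincides with $(\beta)$. We single out a \emph{standard premise} in each case. For $(\alpha)$ it is the only premise. For a split of $D$ it is the premise with $Y_{d_b}$. For a split of $Z$, $I$, $Y_t$ or an offer it is the premise with the right disjunct.

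\begin{lemma}\label{lem:regular}
Let $\Gamma$ be $b$-regular and $S=S_b(\Gamma)$.
\begin{enumerate}
\item $w(S)\vDash\Gamma$, and $S$ is a box.
\item If $\Gamma$ is the antecedent of the conclusion of one of the inferences just listed, then the standard premise has a $b$-regular antecedent with support $S$.
\item If $\Gamma=\Gamma'\cup\{A\}$ and $\Gamma'\vDash_M A$, then $\Gamma'$ is $b$-regular. Its support is $S$ unless $A$ is $I$, $D$ or some $Y_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The assignment $w(S)$ satisfies every term of $\Gamma$. It satisfies $Y_{d_b}$ if $D\in\Gamma$, and it satisfies the right disjunct of every other member of $\Gamma$. So $w(S)\vDash\Gamma$. In particular, $\Gamma\vDash q_t$ implies $t\in S$.

Suppose that $S$ misses cell $i$. Then $\Gamma$ contains neither $I$ nor any $Y_t$ with $t$ in cell $i$. It does not contain $D$ if $i$ is the choice cell. By (R2), no term of $\Gamma$ contains $k_i$. Thus $k_i$ occurs only in offers, which are satisfied by $z$. Hence $w(S)\setminus\{k_i\}\vDash\Gamma$, contrary to (R1).

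2. The new formulae contribute the same tokens to the support as the principal formula does. The new antecedent classically implies $\Gamma$, so (R1) persists, as does (R2) for old terms and their parts. Any other new term containing $k_i$ also contains some $q_t$ with $t$ in cell $i$.

3. Conditions (R1) and (R2) pass to $\Gamma'$ by Lemma~\ref{lem:atoms}, and (R3) is clear. Offers and $Z$ contribute nothing to the support. If $A$ is a term containing $q_t$, then $\Gamma'\vDash q_t$ by Lemma~\ref{lem:atoms}. So $t\in S_b(\Gamma')$ by the first item.
\end{proof}

Next we attach a partial valuation to a box $S$. The \emph{$S$-false} formulae are defined inductively:
\begin{itemize}
\item $\bot$, the atoms $q_t$ with $t\notin S$, and the literals $\neg q_t$ with $t\in\core(S)$ are $S$-false;
\item a conjunction is $S$-false if one of its conjuncts is;
\item a disjunction is $S$-false if both of its disjuncts are.
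\end{itemize}
Three properties follow directly. An $S$-false formula is false in $w(S)$. A negative formula that is false in $w(\core(S))$ is $S$-false. If $S'\subseteq S$ are boxes with the same core, then every $S$-false formula is $S'$-false.

The following lemma is the central step. Its second item says that a derivable erasure preserves the core.

\begin{lemma}\label{lem:core}
Let $\Gamma$ be $b$-regular and $S=S_b(\Gamma)$.
\begin{enumerate}
\item If all formulae in $\Delta$ are $S$-false, then $\Gamma\vM\Delta$ has no \MLKs-proof.
\item Let $\Gamma=\Gamma'\cup\{A\}$ and $S'=S_b(\Gamma')$, and suppose that $\Gamma'\vM A$ has an \MLKs-proof. Then either $S'=S$, or $S'$ and $S$ are reducible to the same configuration. In the latter case, if $S'\ne S$, then $A$ is $D$ or some $Y_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that if item 1 holds for all regular antecedents and all proofs of height at most $h$, then item 2 holds for proofs of height at most $h$.

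Assume $S'\ne S$. By soundness and Lemma~\ref{lem:regular}, the set $\Gamma'$ is $b$-regular, $S'$ is a box, and $A$ is $I$, $D$ or some $Y_t$. By item 1, $A$ is not $S'$-false.

Suppose that $A=I$. Then some $u\in\cin$ is missing from $S'$, so the right disjunct of $I$ is $S'$-false. The left one therefore is not, which means $\core(S')\subseteq\cin$. Since $\core(S')$ is a box, it equals $\cin$. This contradicts $u\notin S'$.

Suppose that $A=Y_t$. Then $S\setminus S'=\{t\}$, and the right disjunct of $Y_t$ is $S'$-false. Hence $C_t$ is not $S'$-false, and so it is true in $w(\core(S'))$. By (\ref{eq:C}), $c=\core(S')$ is a configuration and $t\in J(c)$. Thus both $S'$ and $S$ are reducible to $c$.

Suppose that $A=D$. Then $S\setminus S'=\{d_b\}$, and by (R3) the box $S'$ contains neither $d_0$ nor $d_1$. Some $Y_{d_a}$ is not $S'$-false. As before, $c=\core(S')$ is a configuration and $d_a\in J(c)$. Lemma~\ref{lem:moves}(3) gives $d_b\in J(c)$, so both boxes are again reducible to $c$.

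It remains to prove item 1.

\textbf{Induction Hypothesis} (on $h$): No sequent as in item 1 has a proof of height at most $h$.

\textbf{Base Case} (the sequent is a leaf): The sequent is not classically valid, since $w(S)$ satisfies $\Gamma$ and falsifies every formula in $\Delta$. If it were an axiom, we would have $\Delta=\{\neg q_t\}$ with $t\in\core(S)\subseteq S$. But then $q_t$ occurs positively in $\Gamma$.

\textbf{Inductive Step:} For each possible last inference we find a premise that is again a sequent as in item 1.

\emph{Case 1.} The inference is (W), or its principal formula is in $\Delta$. For (W) and for a principal disjunction, the succedent of the premise consists of $S$-false formulae. For a principal conjunction, choose a premise with an $S$-false conjunct. The only other possibility is $({\vM}\neg)$ on some $\neg q_t$ with $t\in S$. This adds the term $q_t$ to the antecedent, which preserves regularity and support.

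\emph{Case 2.} The inference applies $(\alpha)$ to a term of $\Gamma$ or splits a member of $\Gamma$. Take the standard premise and use Lemma~\ref{lem:regular}(2).

\emph{Case 3.} The inference is $(\bullet{\vM})$, with premises $\Gamma'\vM A$ and $\Gamma'\vM\Delta$. By Lemma~\ref{lem:regular}(3), $\Gamma'$ is $b$-regular. The first premise has a proof of smaller height, so item 2 applies to it. Hence $S'=S_b(\Gamma')\subseteq S$ has the same core as $S$. All formulae in $\Delta$ are then $S'$-false, and we take the second premise.
\end{proof}

We now count the leaves of a proof of $\sigma_\Pi$. For a box $S$ put
\[
\mu(S)=\max\{\cost(c)\mid c\subseteq\core(S)\text{ a configuration}\}.
\]
By Lemma~\ref{lem:core}, erasing does not change $\mu$. The next lemma describes the effect of writing.

\begin{lemma}\label{lem:mu}
Let $S$ be a box and $u\notin S$ a token. Let $c\subseteq\core(S)$ be a configuration with $\cost(c)=\mu(S)$. If $c$ is universal and $u\in\{d_0,d_1\}$, then $\mu(S\cup\{u\})\ge\cost(c[u])$. In all other cases $\mu(S\cup\{u\})\ge\mu(S)$.
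\end{lemma}
\begin{proof}
If $S\cup\{u\}$ is not reducible, then its core includes both $c$ and $c[u]$, and both bounds hold. So let it be reducible to $c'$.

If $u\notin c'$, then $S$ is also reducible to $c'$. Thus $c=c'$ and $\mu$ is unchanged. Moreover $c[u]\to c$ by (\ref{eq:red}). By Lemma~\ref{lem:moves}(2) there is no move $c\to c[u]$, so we are not in the first case of the lemma.

If $u\in c'$, then $c\to c'$ by (\ref{eq:red}). Hence $c'=c[u]$ and $\mu(S\cup\{u\})=\cost(c[u])$. If $c$ is universal, then $u\in\{d_0,d_1\}$ and this is the claim. Otherwise $\cost(c[u])\ge\cost(c)$ by (\ref{eq:cost}).
\end{proof}

In the proof of Lemma~\ref{lem:yes}, an explicit $z$ in the antecedent ended the derivation at once. To exclude this, we call $\Gamma$ \emph{$b$-live} if it is $b$-regular and satisfies
\begin{enumerate}
\item[(R4)] if $z$ occurs in a term of $\Gamma$, then $\Gamma\vDash g$.
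\end{enumerate}
The atom $g$ occurs positively in every $b$-live $\Gamma$. This is clear if $Z\in\Gamma$. Otherwise some term of $\Gamma$ contains $z$, for else the set of all atoms except $z$ would satisfy $\Gamma$, contrary to (R1). Then the satisfiable set $\Gamma$ entails $g$, which requires a positive occurrence.

The second item of the next lemma covers the part of a proof in which $D$ has been written but not yet split.

\begin{lemma}\label{lem:count}
Let $\Delta\subseteq\{G,\neg g,\neg q_f\}$, and suppose that $\Gamma\vM\Delta$ has a tree-like \MLKs-proof with $L$ leaves. Write $S_b=S_b(\Gamma)$.
\begin{enumerate}
\item If $\Gamma$ is $b$-live, then $L\ge\mu(S_b)$.
\item Suppose that $\Gamma$ is both $0$-live and $1$-live, and that some universal configuration $c$ with $f\in c$ satisfies $c[d_0]\subseteq S_0$ and $c[d_1]\subseteq S_1$. Then $L\ge\mu(S_0)+\mu(S_1)$.
\end{enumerate}
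\end{lemma}
\begin{proof}
The two supports always agree outside $\{d_0,d_1\}$. Under the assumptions of item 2, condition (R3) implies that $D\in\Gamma$ and that no other member of $\Gamma$ contributes $d_0$ or $d_1$ to a support.

\textbf{Induction Hypothesis} (on the height of the proof): Both items hold for all proofs of smaller height.

\textbf{Base Case} (the sequent is a leaf): Let $\Gamma$ be $b$-live, and suppose that $f\in S_b$. Then $w(S_b)$ satisfies $\Gamma$ and falsifies every formula in $\Delta$. Also, both $g$ and $q_f$ occur positively in $\Gamma$. So the sequent is neither classically valid nor an axiom. It follows that $f\notin S_b$. Hence $\mu(S_b)=1$, and item 2 does not apply.

\textbf{Inductive Step:} In Cases 1--3 we choose a premise that inherits the assumptions of the item under consideration, and for which $\mu$ has not decreased. The induction hypothesis then gives the bound.

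\emph{Case 1.} The last inference is (W), or its principal formula is in $\Delta$. There is one premise. Its antecedent is $\Gamma$, possibly extended by $g$ or $q_f$. The supports gain at most $f$, and Lemma~\ref{lem:mu} applies.

\emph{Case 2.} The last inference applies $(\alpha)$ to a term, or splits $Z$, $I$ or some $Y_t$. Take the standard premise, which does not depend on $b$, and use Lemma~\ref{lem:regular}(2). Condition (R4) persists, because a new term containing $z$ is either $z\wedge g$ or part of an old term.

\emph{Case 3.} The last inference splits an offer $Y_u\vee z$. Take the premise with $Y_u$. Its antecedent implies $\Gamma$ and has no new terms. The supports gain at most $u$. Since $u\ne d_0,d_1$, liveness persists, and $\mu$ does not decrease by Lemma~\ref{lem:mu}.

\emph{Case 4.} The last inference splits $D$. If $\Gamma$ is $b$-live, the premise with $Y_{d_b}$ has a $b$-live antecedent with support $S_b$. Its proof therefore has at least $\mu(S_b)$ leaves. This gives item 1. Adding the bounds for the two premises gives item 2.

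\emph{Case 5.} The last inference splits $D\vee z$. Take the premise with $D$. Its antecedent implies $\Gamma$ and has no new terms. If $d_b\in S_b$, then the support is unchanged and the induction hypothesis applies. This covers item 2.

Otherwise $S=S_b$ contains neither $d_0$ nor $d_1$. The new antecedent is then $0$-live and $1$-live, with supports $S\cup\{d_0\}$ and $S\cup\{d_1\}$. Choose a configuration $c\subseteq\core(S)$ with $\cost(c)=\mu(S)$. If $f\notin c$, then $\mu(S)=1\le L$. If $c$ is not universal, item 1 for the premise and Lemma~\ref{lem:mu} give $L\ge\mu(S)$. In the remaining case, item 2 for the premise, Lemma~\ref{lem:mu} and (\ref{eq:cost}) give
\[
L\ge\mu(S\cup\{d_0\})+\mu(S\cup\{d_1\})\ge\cost(c[d_0])+\cost(c[d_1])\ge\cost(c)=\mu(S).
\]

\emph{Case 6.} The last inference is $(\bullet{\vM})$, with premises $\Gamma'\vM A$ and $\Gamma'\vM\Delta$. If $\Gamma$ is $b$-live, so is $\Gamma'$, by Lemmas~\ref{lem:atoms} and~\ref{lem:regular}(3). By Lemma~\ref{lem:core}(2), $\mu(S_b(\Gamma'))=\mu(S_b)$. So item 1 follows from the induction hypothesis for the second premise. Item 2 follows in the same way once we know that $c[d_b]\subseteq S_b(\Gamma')$ for both $b$.

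Suppose that one of these inclusions fails. By Lemma~\ref{lem:core}(2), $A$ is $D$ or some $Y_t$. If $A=D$, then each $S_b$ loses $d_b$. If $A=Y_t$, then $t\in c\setminus\{d_*\}$, and both supports lose $t$. So both inclusions fail. By Lemma~\ref{lem:core}(2) again, each $S_b$ is reducible to a configuration $c_b\subseteq S_b(\Gamma')$. As $c_b\ne c[d_b]$, we have $c[d_b]\to c_b$ by (\ref{eq:red}).

Let $\ell^*$ be the control token of $c$. The only move from $c[d_b]$ replaces $\ell^*$ by $\ell^b$. Thus $\ell^0\in c_0$ and $\ell^1\in c_1\subseteq S_1$. The supports agree on the control cell, so $\ell^1\in S_0\setminus c_0\subseteq J(c_0)$. This requires a transition from $\ell^1$ to $\ell^0$, and there is none.
\end{proof}

\begin{theorem}\label{thm:sim}
If $\Pi$ accepts, then $\sigma_\Pi$ is derivable in \MLKm. Conversely, if $\sigma_\Pi$ has a tree-like \MLKs-proof with $L$ leaves, then $\Pi$ has an accepting tree with at most $L$ leaves.
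\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:yes}. The antecedent of $\sigma_\Pi$ has no terms, entails $z$ and all $k_i$, and has support $\cin$. It is therefore $0$-live, and Lemma~\ref{lem:count} gives $L\ge\mu(\cin)=\cost(\cin)$.
\end{proof}

\begin{theorem}\label{thm:exp}
Derivability is \EXP-complete in every cut-free calculus between \MLKm{} and \MLKs. In particular, this holds for \MLK{} without M-cut.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:upper}. Every proof can be unfolded into a tree. So by Theorem~\ref{thm:sim}, the sequent $\sigma_\Pi$ is derivable in the given calculus exactly when $\Pi$ accepts. Hardness follows from Lemma~\ref{lem:alt}.
\end{proof}

\section{Separating \OTAB{} and cut-free \MLK}\label{sec:sep}

The truth of $\sigma_\Pi$ has nothing to do with $\Pi$. The formula $Z$ is equivalent to $z$, so $g$ is false in all minimal models. Both the tableau and a single M-cut can exploit this directly.

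\begin{lemma}\label{lem:short}
From any alternating program $\Pi$ one can construct in polynomial time
\begin{enumerate}
\item a tree-like \MLK-proof of $\sigma_\Pi$, of size linear in $\sigma_\Pi$, whose only M-cut is on the atom $z$;
\item an \OTAB-proof of $\sigma_\Pi$ whose number of nodes is linear in the size of $\sigma_\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first proof ends with
\[
\frac{Z,I,\Phi\vM z\qquad z,Z,I,\Phi\vM G}{Z,I,\Phi\vM G}\;(\text{M-cut}).
\]
The left premise comes from $Z\vdash z$ by classical weakening and $({\vdash}{\vM})$. The right premise is observation (i) in the proof of Lemma~\ref{lem:yes}. Both take a constant number of lines.

For the tableau, expand $FG$, then split $TZ$ and expand the two resulting conjunctions. The left branch contains $T\neg g$ and $F\neg g$, so all its extensions are closed. We nevertheless complete one of them. Split $TI$, follow the left disjunct and expand it fully. Then split each offer and follow $z$. The resulting branch $\mathcal B'$ is completed, and $\At(\mathcal B')$ consists of $z$ and all $k_i$. This assignment satisfies all $T$-formulae on $\mathcal B'$, so $\mathcal B'$ is not $T$-closed.

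The right branch contains $Tz$ and $Tg$. Split $TI$ on it and expand the conjunctions on both sides. Each of the two resulting branches contains $Tz$, $Tg$ and all $Tk_i$. Both are ignorable because of $\mathcal B'$.
\end{proof}

Hence the problem in Theorem~\ref{thm:exp} remains \EXP-complete when the input sequent comes with an \OTAB-proof and with an \MLK-proof containing one atomic M-cut. We now choose a program whose accepting tree is very large.

\begin{theorem}\label{thm:sep}
There are sequents $\sigma_m$ of size $O(m^3)$ with the following properties.
\begin{enumerate}
\item They have polynomial-size \OTAB-proofs, and tree-like \MLK-proofs of size $O(m^3)$ with one atomic M-cut.
\item They are derivable in \MLKm.
\item Every \MLKs-proof of $\sigma_m$ has height at least $2^m$, and hence at least $2^m$ lines. Every tree-like one has at least $2^{2^m}$ leaves.
\end{enumerate}
In particular, no cut-free calculus between \MLKm{} and \MLKs{} simulates \OTAB, even on the sequents derivable in \MLKm.
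\end{theorem}
\begin{proof}
Let $\Pi_m$ use $r_1,\dots,r_m$ as a binary counter. It repeatedly executes an instruction $\mathsf{and}(\lambda,\lambda)$ and then increments the counter. An increment flips and tests $r_1,r_2,\dots$ in turn, until some register has become $1$. If the counter overflows, the program flips $r_0$ and halts. Every computation executes the $\mathsf{and}$ instruction exactly $2^m$ times. So $\Pi_m$ accepts, and its accepting tree has $2^{2^m}$ leaves.

Put $\sigma_m=\sigma_{\Pi_m}$. There are $O(m)$ tokens and transitions. Each $Y_t$ therefore has size $O(m^2)$, and $\sigma_m$ has size $O(m^3)$. Item 1 is Lemma~\ref{lem:short}. Item 2 and the bound on leaves follow from Theorem~\ref{thm:sim}. Since rules have at most two premises, a proof of height $h$ unfolds into a tree with at most $2^h$ leaves. Thus $h\ge2^m$.
\end{proof}

In terms of the size $N$ of the sequent, the lower bounds are $2^{\Omega(N^{1/3})}$ for arbitrary proofs and $2^{2^{\Omega(N^{1/3})}}$ for tree-like proofs. By Lemma~\ref{lem:upper}, both are optimal apart from the power of $N$.

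\section{Conclusion}\label{sec:concl}

We have determined the complexity of deciding whether M-cut can be eliminated, and the number of exponentials that elimination costs. With M-cuts on negated atoms, \MLK{} proves all true sequents by singly exponential trees (Lemma~\ref{lem:literal}), and derivability is $\Pi_2^p$-complete. Without M-cut it proves an \EXP-complete subset of them, and trees may have to be doubly exponential.

The results also show what M-cut does in the simulation of \cite{BC14a}. The system \MLKs{} has every expansion rule of \OTAB. Yet it cannot efficiently reproduce the tableau of Lemma~\ref{lem:short}, in which all branches are closed except for two that are ignored by comparison with a third.

Some questions remain. Our construction reuses offers, and so depends on the contraction that is implicit in treating sequents as pairs of sets. We do not know the complexity of a variant without contraction, or of cut-free derivability from sets of clauses. It would also be interesting to know whether M-cuts on literals, which suffice for completeness, suffice for a polynomial simulation of \OTAB.

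\end{document}
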